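\documentclass[11pt]{article}
\usepackage{amssymb, amsmath, amsthm, fullpage}
\usepackage[colorlinks]{hyperref}

\theoremstyle{definition}
\newtheorem*{notation*}{Notation}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OP}{\mathcal{O}_{\mathbb{P}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hT}{\widehat{\Theta}}

\begin{document}

\title{\bf A Short Proof of the Error Bounds for High-Dimensional Graph-Based Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang and Loh showed that the Graph-Piecewise-Polynomial-Lasso attains the estimation and prediction rates of the Lasso, on any graph, under a sub-Gaussian random design. We give a short, self-contained proof. The main difficulty is a restricted eigenvalue bound, which we obtain from a union bound over the integer points of an $\ell_1$-ball and one second-moment identity. No covering argument, convex geometry or empirical process theory is used. The bounds have explicit constants, hold for every ratio of the two tuning parameters, and need a sample size of order only $s\log(e+n/s)$, where $n$ is the dimension and $s$ is an effective sparsity.
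\end{abstract}

\section{Introduction}
\label{intro}

Suppose that we observe
\begin{equation}
\label{linear}
y=X\beta^*+\eps,
\end{equation}
with a design matrix $X=(X_1,\dots,X_N)^T\in\R^{N\times n}$, noise $\eps\in\R^N$, and an unknown vector $\beta^*\in\R^n$ whose dimension may far exceed $N$. For sparse $\beta^*$ the standard estimator is the Lasso of Tibshirani \cite{Tib}, which Bickel, Ritov and Tsybakov \cite{BRT} analyzed under a restricted eigenvalue condition. When the coordinates of $\beta^*$ sit on a graph, Wang and Loh \cite{WL} proposed adding the graph trend filtering penalty of Wang et al.\ \cite{WSST}. Their main theorem \cite[Theorem 2]{WL} says that under a sub-Gaussian design the resulting estimator has the same $\ell_2$, $\ell_1$ and prediction rates as the Lasso. Its proof passes through a fixed design bound \cite[Theorem 1]{WL} and uses ten lemmas.

Most of that work goes into the restricted eigenvalue condition, for which two kinds of proof are known. The first kind treats the whole cone of possible errors with a general tool. Raskutti, Wainwright and Yu \cite{RWY} use Gordon's comparison inequality, for Gaussian designs, and Zhou \cite{Zhou} uses a theorem proved by generic chaining. Mendelson's small-ball method \cite{Men,Tropp} combines symmetrization, contraction, bounded differences and the Paley--Zygmund inequality.

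The second kind has two stages: it controls $X$ on \emph{all} sparse vectors, and then transfers this control to the cone. Wang and Loh, following Loh and Wainwright \cite{LW}, cover each sparse ball by a net and then use a convex hull inclusion and polarization. Rudelson and Zhou \cite{RZ} give a general reduction of this kind. The shortest second stage known to us is the transfer principle of Oliveira \cite[Lemma 5.1]{Oli}, also used by Lecu\'e and Mendelson \cite[Lemma 2.7]{LM}, which rests on Maurey's sampling argument \cite{Pis}. For the first stage, \cite{Oli} uses a PAC-Bayesian bound and \cite{LM} uses Vapnik--Chervonenkis theory.

Our observation is that the first stage can be dropped. Up to scaling, Maurey's argument evaluates the quadratic form only at integer vectors of a prescribed $\ell_1$-norm. These form a finite set, small enough for a plain union bound. The sampling identity itself is not new. It is the one in \cite{Oli,LM}, and it also underlies the proofs by Nesterov \cite{Nes} and de Klerk, Laurent and Sun \cite[Section 2]{KLS} of the Bomze--de Klerk bound \cite{BK} for minimizing a quadratic form over a grid in the simplex. Rudelson and Vershynin \cite{RV} count Maurey's averages to bound covering numbers within a chaining argument. We have not seen the identity and the count combined to remove the sparse stage. In detail, this paper does the following:
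\begin{itemize}
\item Prove the main theorem of \cite{WL} from two lemmas of a few lines each. One is a Chernoff bound for a single vector, and the other is the finite form of the transfer principle. The same union bound also gives the column norms needed to control the noise.
\item Prove the fixed design theorem of \cite{WL} under weaker hypotheses, with no estimate of a pseudoinverse. This removes a factor from the $\ell_1$ bound and the restriction on the ratio of the tuning parameters.
\item Deduce the inference theorem of \cite{WL} with no further lemma.
\end{itemize}

Section~\ref{background} fixes the setting. Sections~\ref{estimation} and~\ref{inference} state the results on estimation and inference, and Section~\ref{discussion} compares the two proofs. All proofs are in the appendices, and none relies on the works cited above.

\begin{notation*}
The standard basis vectors are $e_j$, and $v_S$ is the restriction of $v$ to an index set $S$. The number of nonzero entries of $v$ is $\|v\|_0$. For vectors and matrices, $\|\cdot\|_\infty$ is the largest absolute entry. We set $\Sigma_N=X^TX/N$. The relation $a\asymp b$ means that $a/b$ lies between two positive constants, and $\OP$ refers to the limit $N,n\to\infty$.
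\end{notation*}

\begin{definition}
A centered random variable $W$ is \emph{$\sigma$-sub-Gaussian} if $\E e^{tW}\le e^{\sigma^2t^2/2}$ for all $t\in\R$. A random vector is $\sigma$-sub-Gaussian if its inner product with each unit vector is.
\end{definition}

Expanding at $t=0$ gives $\E W^2\le\sigma^2$, and Markov's inequality gives $\PP(|W|>t)\le2e^{-t^2/(2\sigma^2)}$. A vector with independent $\sigma$-sub-Gaussian entries is $\sigma$-sub-Gaussian.

\section{Problem setup and background}
\label{background}

The setting is that of \cite{WL}. The entries of $\eps$ are i.i.d.\ and $\sigma_\eps$-sub-Gaussian, and $\eps$ is independent of $X$. The coordinates of $\beta^*$ are the nodes of an undirected graph with maximum degree $d\ge1$.

\begin{definition}[\cite{WSST}]
Let $F$ have one row $(e_j-e_i)^T$ for each edge $(i,j)$ with $i<j$, and let $L=F^TF$. For $k\ge0$, the \emph{graph difference operator} $\Delta=\Delta^{(k+1)}\in\R^{m\times n}$ equals $L^{(k+1)/2}$ for odd $k$ and $FL^{k/2}$ for even $k$.
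\end{definition}

In both cases $\Delta^T\Delta=L^{k+1}$. Summing $(v_i-v_j)^2\le2v_i^2+2v_j^2$ over the edges gives $v^TLv\le2d\|v\|_2^2$, so
\begin{equation}
\label{opbound}
\|\Delta v\|_2^2\le(2d)^{k+1}\|v\|_2^2\qquad\text{for all }v\in\R^n.
\end{equation}
For positive integers $s_1$ and $s_2$, the parameter space is
\[
\mathcal S(k,s_1,s_2)=\{\beta\in\R^n:\ \|\Delta\beta\|_0\le s_1,\ \|\beta\|_0\le s_2\}.
\]

\section{Graph-based adaptive estimation}
\label{estimation}

We recall the estimator, and then state its error bounds for fixed and random designs.

\subsection{The Graph-Piecewise-Polynomial-Lasso}

Given $\lambda>0$ and $\lambda_g\ge0$, let $\hat\beta$ be any minimizer of
\[
\frac1{2N}\|y-X\beta\|_2^2+\lambda_g\|\Delta\beta\|_1+\lambda\|\beta\|_1 .
\]
Define
\[
\gamma=\frac{\lambda_g}{\lambda},\qquad
D=\begin{bmatrix}\gamma\Delta\\ I_n\end{bmatrix},\qquad
\nu=\gamma^2(2d)^{k+1},\qquad
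s=\left(\sqrt{\nu s_1}+\sqrt{s_2}\right)^2 .
\]
Thus the penalty is $\lambda\|D\beta\|_1$, and $\lambda_g=\lambda\sqrt{\nu/(2d)^{k+1}}$. For $\beta^*\in\mathcal S(k,s_1,s_2)$, let $S_1$ and $S_2$ be the supports of $\Delta\beta^*$ and $\beta^*$. Then $D\beta^*$ vanishes outside $S=S_1\cup(m+S_2)$. We use the graph only through the two inequalities
\begin{equation}
\label{twofacts}
\|v\|_1\le\|Dv\|_1,\qquad
\|(Dv)_S\|_1\le\gamma\sqrt{s_1}\,\|\Delta v\|_2+\sqrt{s_2}\,\|v\|_2\le\sqrt s\,\|v\|_2 .
\end{equation}
The first holds because $v$ is a subvector of $Dv$. The second follows from the Cauchy--Schwarz inequality and \eqref{opbound}.

\subsection{Main results}

For a fixed design, we state the restricted eigenvalue condition in $\R^n$.

\begin{condition}
\label{RE}
There is an $\eta>0$ such that $v^T\Sigma_Nv\ge\eta\|v\|_2^2$ for every $v$ in the cone
\[
\mathcal C=\{v\in\R^n:\ \|Dv\|_1\le4\|(Dv)_S\|_1\}.
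\]
\end{condition}

\begin{theorem}[Fixed design]
\label{fixedthm}
In the model \eqref{linear}, let $\beta^*\in\mathcal S(k,s_1,s_2)$ and suppose that Condition~\ref{RE} holds. Suppose also that
\begin{equation}
\label{noise}
\lambda\ge\frac2N\min\left\{\|\eps^TX\|_\infty,\ \|\eps^TXD^+\|_\infty\right\},
\end{equation}
where $D^+=(D^TD)^{-1}D^T$. Then, for every $\nu\ge0$,
\[
\|\hat\beta-\beta^*\|_2\le\frac{3\lambda\sqrt s}{\eta},\qquad
\|\hat\beta-\beta^*\|_1\le\frac{12\lambda s}{\eta},\qquad
\frac1N\|X(\hat\beta-\beta^*)\|_2^2\le\frac{9\lambda^2s}{\eta}.
\]
\end{theorem}

Appendix~\ref{fixedproof} gives the proof, which is the usual basic inequality argument \cite{BRT,WL} combined with \eqref{twofacts}.

\begin{remark}
\begin{enumerate}
\item[(a)] Theorem~\ref{fixedthm} contains \cite[Theorem 1]{WL}; the second entry of the minimum in \eqref{noise} is included only for this purpose. The design condition in \cite{WL} is
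\begin{equation}
\label{theirRE}
\frac1N\|XD^+w\|_2^2\ge\eta\|w\|_2^2\quad\text{for all }w\in\R^{m+n}\text{ with }\|w_{S^c}\|_1\le3\|w_S\|_1 .
\end{equation}
Taking $w=Dv$ and using $\|Dv\|_2\ge\|v\|_2$ gives Condition~\ref{RE}. Since $\lambda\sqrt s=\lambda_g\sqrt{(2d)^{k+1}s_1}+\lambda\sqrt{s_2}$, the $\ell_2$ and prediction bounds are exactly theirs. Their $\ell_1$ bound requires $\nu<1$ and is larger by the factor $1/(1-\nu)$.

\item[(b)] The weakening matters, because no design satisfies \eqref{theirRE} when $\nu<1$ and $S_1\ne\emptyset$. Take $i\in S_1$ and $w=(e_i,-\gamma\Delta^Te_i)$. Then $D^Tw=0$, so $D^+w=0$. The rows of $F$ and $L$ have $\ell_1$-norms at most $2$ and $2d$, so $\gamma\|\Delta^Te_i\|_1\le\sqrt{2\nu}<3$, and $w$ lies in the cone of \eqref{theirRE}. Hence \cite[Lemma 1]{WL} must be restricted to the range of $D$. Their theorems apply it only there.
\end{enumerate}
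\end{remark}

For a random design we keep the assumption of \cite{WL}.

\begin{assumption}
\label{design}
The rows of $X$ are i.i.d.\ and $\sigma_x$-sub-Gaussian, with covariance matrix $\Sigma_x$ whose eigenvalues lie in $[\kappa,K]$. Here $\sigma_x$, $\kappa$ and $K$ are positive constants.
\end{assumption}

The first lemma is a standard Bernstein-type bound for one vector (see \cite[Chapter 2]{Wai}). Appendix~\ref{chernoffproof} proves it from the definition.

\begin{lemma}
\label{chernoff}
Under Assumption~\ref{design}, for each fixed $v\in\R^n$ and $0<\delta\le4\sigma_x^2$,
\[
\PP\left(|v^T(\Sigma_N-\Sigma_x)v|>\delta\|v\|_2^2\right)\le2\exp\left(-\frac{N\delta^2}{32\sigma_x^4}\right).
\]
\end{lemma}

The second lemma is deterministic. It passes to all of $\R^n$ from the finite set
\[
\mathcal A_r=\{z\in\mathbb Z^n:\ \|z\|_1\le r\}.
\]

\begin{lemma}
\label{lattice}
Let $Q\in\R^{n\times n}$ and let $r\ge2$ be an integer. If $|z^TQz|\le\delta\|z\|_2^2$ for all $z\in\mathcal A_r$, then
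\[
|v^TQv|\le\delta\left(\|v\|_2^2+\frac{2\|v\|_1^2}{r-1}\right)\qquad\text{for all }v\in\R^n .
\]
\end{lemma}

Appendix~\ref{latticeproof} gives the proof. The two lemmas lead to the main theorem.

\begin{theorem}[Random design]
\label{randomthm}
In the model \eqref{linear}, let $\beta^*\in\mathcal S(k,s_1,s_2)$ and suppose that Assumption~\ref{design} holds. Let $\lambda\ge\sigma_\eps\sqrt{32K\log n/N}$ and $\lambda_g=\lambda\sqrt{\nu/(2d)^{k+1}}$, with any $\nu\ge0$.
\begin{enumerate}
\item[(a)] With probability at least
\begin{equation}
\label{prob}
1-\frac2n-2\exp\left(68\,s\log\Big(e+\frac ns\Big)-\frac{\kappa^2N}{512\sigma_x^4}\right),
\end{equation}
we have
\[
\|\hat\beta-\beta^*\|_2\le\frac{6\lambda\sqrt s}{\kappa},\qquad
\|\hat\beta-\beta^*\|_1\le\frac{24\lambda s}{\kappa},\qquad
\frac1N\|X(\hat\beta-\beta^*)\|_2^2\le\frac{18\lambda^2s}{\kappa}.
\]
\item[(b)] Suppose in addition that $\lambda\asymp\sigma_\eps\sqrt{\log n/N}$, $s_2/s_1\ge\nu$, and $N\ge Cs_2\log(e+n/s_2)$, where $C=3\cdot10^5\sigma_x^4/\kappa^2$. Then
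\[
\|\hat\beta-\beta^*\|_2=\OP\left(\sigma_\eps\sqrt{\frac{s_2\log n}N}\right),\qquad
\|\hat\beta-\beta^*\|_1=\OP\left(\sigma_\eps s_2\sqrt{\frac{\log n}N}\right),
\]
and
\[
\frac1N\|X(\hat\beta-\beta^*)\|_2^2=\OP\left(\sigma_\eps^2\frac{s_2\log n}N\right).
\]
\end{enumerate}
\end{theorem}

Appendix~\ref{randomproof} gives the proof. The constants are not optimized.

\begin{remark}
Part (b) is \cite[Theorem 2]{WL}, without the restriction $\nu<1$. It spells out two requirements that are implicit there.
\begin{enumerate}
\item[(a)] The constant in $\lambda\asymp\sigma_\eps\sqrt{\log n/N}$ must be large enough. The proof of \cite[Lemma 2]{WL} uses our threshold with $\log(m+n)$ in place of $\log n$.
\item[(b)] The probability bound in \cite[Lemma 1]{WL} is nontrivial only when $N$ exceeds a constant multiple of $(s_1+s_2)\log n$. Up to the constant, our sample size condition is weaker. Some condition of this kind is necessary. Take a path graph, $k=0$ and $s_1=s_2=n>N$, so that every $\beta^*$ is allowed, and draw $\beta^*\sim\mathcal N(0,t^2I_n)$ independently of $(X,\eps)$. For a unit vector $u=u(X)$ with $Xu=0$, the variable $u^T\beta^*\sim\mathcal N(0,t^2)$ is independent of $(X,y)$. So every estimator has $\ell_2$ error at least $t/2$ with probability above $1/2$, however large $t$ is.
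\end{enumerate}
\end{remark}

\section{Statistical inference}
\label{inference}

This section is not needed for Theorem~\ref{randomthm}. It records that the inference theorem of \cite{WL} follows from the same ingredients.

\subsection{One-step estimators}

Let $\hT$ be the CLIME estimator of Cai, Liu and Luo \cite{CLL}, which minimizes $\sum_{i,j}|\Theta_{ij}|$ subject to $\|\Theta\Sigma_N-I_n\|_\infty\le\mu$. Set $\hT=0$ if the program is infeasible. In the manner of Javanmard and Montanari \cite{JM}, Wang and Loh define
\[
\tilde\beta=\hat\beta+\frac1N\hT X^T(y-X\hat\beta).
\]

\subsection{Main results}

\begin{theorem}[Random design]
\label{inferthm}
Under the conditions of Theorem~\ref{randomthm}(b), let $\eps\sim\mathcal N(0,\sigma_\eps^2I_N)$, and suppose that each row of $\Theta_x=\Sigma_x^{-1}$ has $\ell_1$-norm at most $M_n$. Let $\mu\asymp\sqrt{\log n/N}$ with $\mu\ge10\sigma_x^2\kappa^{-1}\sqrt{\log n/N}$. Then $\sqrt N(\tilde\beta-\beta^*)=\Psi-R$, where $\Psi\mid X\sim\mathcal N(0,\sigma_\eps^2\hT\Sigma_N\hT^T)$ and
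\[
\|R\|_\infty=\OP\left(\frac{\sigma_\eps s_2\log n}{\sqrt N}\right),\qquad
\|\hT\Sigma_N\hT^T-\Theta_x\|_\infty=\OP\left(M_n\sqrt{\frac{\log n}N}\right).
\]
\end{theorem}

This is \cite[Theorem 6]{WL}. The deduction in Appendix~\ref{inferproof} follows theirs, with Lemma~\ref{chernoff} replacing a separate concentration argument.

\section{Discussion}
\label{discussion}

The original proof of the main theorem uses Lemmas 1, 2, 6, 9--13, 15 and 16 of \cite{WL}. Two changes account for the shorter argument. First, Lemma~\ref{lattice} takes the place of the net in their Lemma 1, the convex hull inclusion in Lemma 9, and the extension steps in Lemmas 10 and 11. It rests on an exact identity, so there is no approximation error to control. Second, we work with $v$ instead of $Dv$. Analyses through $D^+$, such as \cite{HR,Li,WL}, need estimates of that matrix. Here the inequality $\|v\|_1\le\|Dv\|_1$ makes them unnecessary, and the random events involve the graph only through the number $s$.

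We have not treated the extension to weakly sparse vectors in \cite[Section 3.3]{WL}. The question raised in \cite{WL} of recovering $S_1$ and $S_2$ exactly is also beyond this argument.

\appendix

\section{Proofs of theorems}

\subsection{Proof of Theorem~\ref{fixedthm}}
\label{fixedproof}

\begin{proof}
Let $h=\hat\beta-\beta^*$. Since $\|h\|_1\le\|Dh\|_1$ and $h=D^+Dh$, either case of \eqref{noise} gives $\eps^TXh/N\le\frac\lambda2\|Dh\|_1$. Since $D\beta^*$ vanishes outside $S$, the triangle inequality gives $\|D\beta^*\|_1-\|D\hat\beta\|_1\le2\|(Dh)_S\|_1-\|Dh\|_1$. Comparing the objective at $\hat\beta$ and $\beta^*$, we get
\[
0\le\frac1N\|Xh\|_2^2
\le\frac2N\eps^TXh+2\lambda\left(\|D\beta^*\|_1-\|D\hat\beta\|_1\right)
\le\lambda\left(4\|(Dh)_S\|_1-\|Dh\|_1\right).
\]
So $h\in\mathcal C$. Condition~\ref{RE} and \eqref{twofacts} then yield
\[
\eta\|h\|_2^2\le\frac1N\|Xh\|_2^2\le3\lambda\|(Dh)_S\|_1\le3\lambda\sqrt s\,\|h\|_2 ,
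\]
which gives the $\ell_2$ and prediction bounds. The $\ell_1$ bound follows because, by \eqref{twofacts},
\begin{equation}
\label{cone}
\|v\|_1\le\|Dv\|_1\le4\|(Dv)_S\|_1\le4\sqrt s\,\|v\|_2\qquad\text{for all }v\in\mathcal C .
\end{equation}
\end{proof}

\subsection{Proof of Theorem~\ref{randomthm}}
\label{randomproof}

\begin{proof}
Let $r=\lceil32s\rceil+1$, so that $s\le r\le34s$. Each point of $\mathcal A_r$ is an unordered sum of $r$ elements of $\{0,\pm e_1,\dots,\pm e_n\}$. Hence
\[
|\mathcal A_r|\le\binom{2n+r}{r}\le\left(e+\frac{2en}r\right)^r\le\left(e+\frac nr\right)^{2r}\le\left(e+\frac ns\right)^{68s}.
\]
Let $\mathcal E$ be the event that
\[
|z^T(\Sigma_N-\Sigma_x)z|\le\frac\kappa4\|z\|_2^2\qquad\text{for all }z\in\mathcal A_r .
\]
Lemma~\ref{chernoff} applies with $\delta=\kappa/4$, because $\kappa\le\sigma_x^2$. By a union bound, $\PP(\mathcal E^c)$ is at most the last term subtracted in \eqref{prob}.

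On $\mathcal E$, Lemma~\ref{lattice} and \eqref{cone} give, for every $v\in\mathcal C$,
\[
v^T\Sigma_Nv\ge\kappa\|v\|_2^2-\frac\kappa4\left(1+\frac{32s}{r-1}\right)\|v\|_2^2\ge\frac\kappa2\|v\|_2^2 .
\]
This is Condition~\ref{RE} with $\eta=\kappa/2$.

On $\mathcal E$ we also have $\|Xe_j\|_2^2\le2KN$ for all $j$, because $e_j\in\mathcal A_r$. Given $X$, the variable $\eps^TXe_j$ is $\sigma_\eps\|Xe_j\|_2$-sub-Gaussian. So on $\mathcal E$,
\[
\PP\left(\frac2N\|\eps^TX\|_\infty>\lambda\ \Big|\ X\right)\le2n\exp\left(-\frac{N\lambda^2}{16K\sigma_\eps^2}\right)\le\frac2n .
\]
Part (a) now follows from Theorem~\ref{fixedthm}.

In Part (b) we have $s_2\le s\le4s_2$. Therefore
\[
68s\log(e+n/s)\le272s_2\log(e+n/s_2)\le\frac{\kappa^2N}{1024\sigma_x^4}.
\]
The probability \eqref{prob} thus tends to one, and the bounds of Part (a) have the stated orders.
\end{proof}

\subsection{Proof of Theorem~\ref{inferthm}}
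\label{inferproof}

\begin{proof}
Let $Q=\Sigma_N-\Sigma_x$ and $\delta=10\sigma_x^2\sqrt{\log n/N}$. Since $(1+n/s_2)^{s_2}\ge n$, the sample size condition gives $\delta\le4\sigma_x^2$. Put $a_i=\kappa\Theta_xe_i$, so that $\|a_i\|_2\le1$. Apply Lemma~\ref{chernoff} to the $2n^2$ vectors $a_i\pm e_j$. With probability at least $1-4/n$, for all $i$ and $j$,
\[
\kappa\,|(\Theta_x\Sigma_N-I_n)_{ij}|=|a_i^TQe_j|
=\tfrac14\left|(a_i+e_j)^TQ(a_i+e_j)-(a_i-e_j)^TQ(a_i-e_j)\right|\le\delta\le\kappa\mu .
\]
On this event $\Theta_x$ is feasible for the CLIME program. The program separates over rows, so each row of $\hT$ has $\ell_1$-norm at most $M_n$. Each of the three terms on the right of
\[
\hT\Sigma_N\hT^T-\Theta_x=(\hT\Sigma_N-I_n)\hT^T-(\Theta_x\Sigma_N-I_n)\hT^T+\Theta_x(\hT\Sigma_N-I_n)^T
\]
then has entries of size at most $\mu M_n$. This proves the last claim.

Substituting \eqref{linear} into the definition of $\tilde\beta$ gives the decomposition, with
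\[
\Psi=\frac1{\sqrt N}\hT X^T\eps,\qquad R=\sqrt N(\hT\Sigma_N-I_n)(\hat\beta-\beta^*).
\]
As $\hT$ depends only on $X$, the vector $\Psi$ has the stated conditional law. On the event above, $\|R\|_\infty\le\sqrt N\mu\|\hat\beta-\beta^*\|_1$, and Theorem~\ref{randomthm}(b) bounds the right-hand side.
\end{proof}

\section{Proofs of lemmas}

\subsection{Proof of Lemma~\ref{chernoff}}
\label{chernoffproof}

\begin{proof}
Assume $\|v\|_2=1$. Let $U_i=(X_i^Tv)^2/(4\sigma_x^2)$, and let $g$ be an independent standard normal variable. Integrating in the two possible orders,
\[
\E e^{U_i}=\E\exp\left(\frac{g\,X_i^Tv}{\sqrt2\,\sigma_x}\right)\le\E e^{g^2/4}=\sqrt2<\frac32 .
\]
For $|t|\le1$, comparing power series gives $e^{tU_i}\le1+tU_i+t^2(e^{U_i}-1)$. Hence $\E e^{tU_i}\le\exp(t\,\E U_i+t^2/2)$. For $0<t\le1$, Markov's inequality applied to $\exp(\pm t\sum_i(U_i-\E U_i))$ now gives
\[
\PP\left(\Big|\sum_{i=1}^N(U_i-\E U_i)\Big|>Nt\right)\le2e^{-Nt^2/2}.
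\]
Take $t=\delta/(4\sigma_x^2)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lattice}}
\label{latticeproof}

\begin{proof}
Assume $\|v\|_1=1$. Following Maurey, let $\xi_1,\dots,\xi_r$ be independent, each equal to $\operatorname{sign}(v_j)e_j$ with probability $|v_j|$. Then $\E\xi_i=v$, and $z=\xi_1+\dots+\xi_r$ always lies in $\mathcal A_r$. For any matrix $A$, expanding the sum gives
\[
\E\,z^TAz=r(r-1)\,v^TAv+r\sum_{j=1}^n|v_j|A_{jj}.
\]
We have $|Q_{jj}|\le\delta$, because $e_j\in\mathcal A_r$. Using the identity first with $A=Q$ and then with $A=I_n$,
\[
r(r-1)\,|v^TQv|\le\E|z^TQz|+r\delta\le\delta\,\E\|z\|_2^2+r\delta=\delta\left(r(r-1)\|v\|_2^2+2r\right).
\]
Divide by $r(r-1)$.
\end{proof}

\end{document}
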